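# OPTIMAL CONNECTED TRANSPORTATION NETWORKS WITH CONCAVE FARES: A FINITENESS THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study connected networks in $\mathbb R^n$ that are optimal for a compactly supported population which walks at unit cost and pays a concave fare for the distance it rides. The pairing of origins and destinations is either prescribed or optimized as in the Monge–Kantorovich problem. If the population has mass $M$ and a unit length of network costs $\lambda>0$, then in any dimension every optimal network is a finite graph, with at most $5(M/\lambda)^2$ branching points and with edges of total curvature at most $400(M/\lambda)^2$. The same holds under a length constraint, with $\lambda$ a Lagrange multiplier that we prove to be positive, provided the fare is piecewise affine, the densities are bounded and the network lowers the cost. For the Monge–Kantorovich cost with a linear fare the graph is a tree. In the plane its branching points are then triple, except possibly at atoms of the data.

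## 1. Introduction

Consider a city in $\mathbb R^n$, $n\ge2$, whose homes and workplaces are distributed according to compactly supported Borel measures $\varphi^+$ and $\varphi^-$ of the same finite mass $M$. A *network* is a nonempty compact connected set $\Sigma$ with $\mathcal H^1(\Sigma)<\infty$. Walking costs one per unit length, and riding a total distance $b$ on the network costs $f(b)$. The *fare* $f:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $f(b)\le b$ because one can always walk instead. A typical example is $f(b)=\min\{b,\,c+\beta b\}$, for a ticket of price $c$ and trains of speed $1/\beta$. The cost of going from $x$ to $y$ is

$$d_\Sigma(x,y):=\inf_\theta\big(a(\theta)+f(b(\theta))\big),\tag{1}$$

where $\theta$ ranges over the Lipschitz paths from $x$ to $y$, and $a(\theta)$, $b(\theta)$ are the lengths travelled outside and inside $\Sigma$.

The total cost $F(\Sigma)$ will be either of the functionals

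$$I_\gamma(\Sigma):=\int d_\Sigma\,d\gamma,\qquad MK(\Sigma):=\min_\gamma I_\gamma(\Sigma).$$

Here $\gamma$ is a transport plan with marginals $\varphi^\pm$. In the first case it is prescribed who goes where, while in the second the workplaces are interchangeable. We consider the penalized and the constrained problem,

$$\min\{F(\Sigma)+\lambda\mathcal H^1(\Sigma)\},\qquad\lambda>0,\tag{2}$$

$$\min\{F(\Sigma):\mathcal H^1(\Sigma)\le\alpha\},\qquad\alpha>0.\tag{3}$$

Confining the networks to a closed convex set containing the data gives no new minimizers, since the projection onto that set increases neither cost nor length.

Buttazzo, Oudet and Stepanov [6] introduced problem (3) for $F=MK$ and free rides, $f=0$. In that case Buttazzo and Stepanov [8] proved that, for planar densities in $L^p$ with $p>4/3$, an optimal network is a finite tree with triple junctions whose curvature is a measure. The topological description was extended to higher dimensions through the work of Paolini and Stepanov [16], Stepanov [21], O'Brien, Kobayashi and Kim [15], and finally O'Brien [14]. Lu and Slepčev [12] treated the penalized problem. All these results concern the average distance functional, to which the case $f=0$ reduces.

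Models with a nonzero fare, already mentioned in [8] as the more realistic ones, were developed by Brancolini and Buttazzo [4] and by Buttazzo, Pratelli, Solimini and Stepanov [7], where existence is proved. Without the connectedness requirement they are related to branched transport [5]. Aldous and Barthelemy [1] ask about the shape of the solutions of (3) for $f(b)=\beta b$ and a product plan, and find numerically that loops appear. We know of no earlier finiteness or regularity theorem for connected minimizers with $f\ne0$.

The argument for $f=0$ rests on two facts: there are no loops, and each endpoint collects its own definite share of the population. Neither is available for a general fare. Loops can be optimal, and one passenger may leave and reenter the network many times.

For problem (2) we need no further assumption. For problem (3) we assume:

**(H)** *$f$ is piecewise affine, $\varphi^\pm$ have bounded densities, and the minimum in (3) is smaller than the cost $F(\emptyset)$ without a network.*

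Some restriction on the data is necessary here (Example 6.1). Throughout, an *optimal network* means a solution of (2), or a solution of (3) under (H). In the second case $\lambda$ denotes the Lagrange multiplier, which is positive by Theorem 4.1. We prove the following.

* Every optimal network is a finite graph. It has at most $5(M/\lambda)^2$ branching points, and the number of its endpoints plus twice the number of its independent loops is at most $2+5(M/\lambda)^2$ (Theorem 6.1).
* Its edges have one-sided tangents everywhere, and their total curvatures add up to at most $400(M/\lambda)^2$ (Theorem 7.1).
* If $F=MK$ and $f(b)=\beta b$ with $0<\beta<1$, it is a tree. Its branching points that are not atoms of $\varphi^\pm$ have order at most $n+1$, and so are triple in the plane (Theorem 8.1).

The constants do not depend on the dimension, the fare or the size of the city. We do not know whether the exponent $2$ is optimal, or whether the first condition in (H) is needed.

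The proof regards the network and all the routes together as a system of strings under tension, loaded only at homes and workplaces. Random planar projections and Serre's compensated integrability [17] bound the interaction between nonparallel strings by $4M^2$, at every scale. Minimality forces each junction to contribute a fixed multiple of $\lambda^2$ to this interaction. Serre [18] used his inequality in a related way to estimate collisions of hard spheres.

## 2. Preliminaries on connected sets

A network $\Sigma$ is a Lipschitz image of $[0,1]$ (see [3]). It is therefore locally connected, it has a unit tangent $\tau$, defined up to sign, at $\mathcal H^1$-a.e. point, and for $t\le1$ it can be covered by $C/t$ balls of radius $t$.

We write $\operatorname{ord}_v\Sigma\le l$ if $v$ has arbitrarily small neighbourhoods in $\Sigma$ with at most $l$ boundary points. *Endpoints* have order one and *branching points* have order at least three. A *finite graph* is a point or a finite union of arcs that meet only at their ends. We use two classical facts.

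**Proposition 2.1** (Menger, [11, §51]). *If $\operatorname{ord}_v\Sigma\ge l$, then $\Sigma$ contains $l$ arcs which start at $v$ and are otherwise disjoint.*

**Proposition 2.2** ([13, Theorem 9.10]). *A continuum is a finite graph if all its points have finite order and only finitely many of them are branching points.*

For a connected finite graph other than a point, with $N_1$ endpoints and first Betti number $b_1$, Euler's formula reads

$$N_1+2b_1=2+\sum_{v\text{ branching}}(\operatorname{ord}_v\Sigma-2).\tag{4}$$

The *edges* are the closures of the components of the set of points of order two. The *total curvature* of an edge with arclength parametrization $\sigma$ is the essential variation of $\sigma'$ as a map into the unit sphere.

## 3. Auxiliary constructions

Fix an optimal network $\Sigma$. We may assume $L:=\mathcal H^1(\Sigma)>0$. If $F=MK$, fix also an optimal plan $\gamma$ for $\Sigma$. In both cases $F\le I_\gamma$, with equality at $\Sigma$. Put $\varphi:=\varphi^++\varphi^-$, a measure of mass $2M$.

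The infimum in (1) is attained. Indeed, one may restrict it to arcs, for which $b\le L$. Moreover, $f$ is nondecreasing and $1$-Lipschitz, so the cost is nondecreasing in $a$ and in the total length $a+b$, and both are lower semicontinuous under uniform convergence. By measurable selection we choose optimal paths, of uniformly bounded length, depending in a Borel way on $(x,y)\in\operatorname{supp}\gamma$.

Call $(x,y)$ a *user* if $d_\Sigma(x,y)<|x-y|$, and call the path of a user a *route*. Let $\eta$ be the measure on routes induced by $\gamma$. No change of the network increases the cost of a nonuser, so nonusers can be ignored in all comparisons.

For a route we have $f(b)<b$. Hence $b>0$, and the right derivative $\beta(\theta):=f'_+(b(\theta))$ lies in $[0,1)$. Let $\Sigma'$ be another network. Suppose that a path with the same ends as $\theta$ is divided into two parts of lengths $a'$ and $b'$, the second lying in $\Sigma'$. Since $f$ is $1$-Lipschitz and concave,

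$$d_{\Sigma'}(x,y)\le a'+f(b')\le d_\Sigma(x,y)+(a'+\beta b')-(a+\beta b).\tag{5}$$

Taking $\Sigma'=\Sigma$, we see that $\theta$ and all its subpaths minimize the *weighted length* $a+\beta b$, with $\beta=\beta(\theta)$.

Let $p$ and $q$ be the first and last points of $\theta$ on $\Sigma$. The route consists of the segment $[x,p]$, a *core* from $p$ to $q$, and the segment $[q,y]$. For a Lipschitz map $\Phi$, let $W_\Phi(\theta)$ be the length of the image of the core, where the images of its parts in $\Sigma$ count with weight $\beta(\theta)$. For $s>0$ put

$$G(s,\Phi):=\int\Big(|x-s\Phi(p)|+sW_\Phi(\theta)+|s\Phi(q)-y|-a-\beta b\Big)\,d\eta(\theta),$$

and $G(s):=G(s,\mathrm{id})$. Then $G(1)=0$, and (5) gives

$$F(s\Phi(\Sigma))-F(\Sigma)\le G(s,\Phi).\tag{6}$$

## 4. The Lagrange multiplier

This section concerns problem (3) under (H). Then $\eta\neq0$ and $\varphi(\Sigma)=0$, so $x\ne p$ and $y\ne q$ for $\eta$-a.e. route. By dominated convergence $G$ is differentiable at $1$, and we define

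$$\lambda:=-G'(1)/L.$$

**Theorem 4.1.** *Let $\Sigma$ solve (3) and assume (H). Then $\lambda>0$.*

By (6) it follows that $L=\alpha$, and that $-\lambda$ is the derivative of the minimum in (3) with respect to $\alpha$ whenever this derivative exists.

We shrink the network and spend the saved length on a short segment, as in [10, 15]; see also [8, Lemma 5.2]. The difficulty is to find a place where enough passengers will use the segment.

PROOF: By (6), $G(s)\ge0$ for $s<1$, so $\lambda\ge0$. Suppose that $\lambda=0$.

*Step 1. The cost of shrinking.* Let $s=L/(L+h)$ with $h>0$ small. The function $|x-sp|$ exceeds its linearization at $s=1$ by at most $C\min\{h,h^2/|x-p|\}$, and the same holds for $|y-sq|$. Bounded densities give $\varphi(\{\operatorname{dist}(\cdot,\Sigma)<t\})\le C\min\{t,1\}$. Since $G'(1)=0$,

$$G(s)\le Ch^2\int_h^\infty\frac{\varphi(\{\operatorname{dist}(\cdot,\Sigma)<t\})}{t^2}\,dt\le Ch^2\log\frac1h.\tag{7}$$

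*Step 2. A group of passengers.* The slope $\beta(\theta)$ takes countably many values, and each route meets $\Sigma$ in a set of positive length. By Fubini's theorem there are $\beta<1$, $z\in\Sigma$ and a set $E$ of routes with $\eta(E)>0$, all of which have slope $\beta$ and pass through $z$.

After reducing $E$, we may assume that $x\in B_\delta(x_0)$ and $p\in B_\delta(p_0)$ for its routes, where $x_0\ne p_0$. With $e:=(x_0-p_0)/|x_0-p_0|$, we take $\delta$ so small that

$$|\tilde x-\tilde p|\ge\delta,\qquad e\cdot(\tilde x-\tilde p)\ge\tfrac{1+\beta}2|\tilde x-\tilde p|\qquad\text{for }\tilde x\in B_{2\delta}(x_0),\ \tilde p\in B_{2\delta}(p_0).$$

Let $g$ be the weighted distance to $z$, a $1$-Lipschitz function. For $\theta,\theta'\in E$, minimality of $\theta'$ gives $g(p')-g(p)\le|x'-p|-|x'-p'|$. The mixed second derivatives of $|\tilde x-\tilde p|$ are bounded on the two balls. Hence, for all $\tilde x\in B_{2\delta}(x_0)$,

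$$|\tilde x-p'|+g(p')\le|\tilde x-p|+g(p)+C|\tilde x-x'|\,|p-p'|.\tag{8}$$

*Step 3. Choice of a scale.* Let $\sigma:[0,1]\to\Sigma$ be Lipschitz and onto, and put $t(\theta):=\min\sigma^{-1}(p)$. Let $\mu$ be the restriction of $\eta$ to $E$, normalized to mass one. Fix a large integer $k$ and put $J:=n+2$. Partition $\mathbb R^n$ into cubes of side $1/k$, and $[0,1]$ into the intervals of length $k^{-j}$, which form generation $j$.

Say that an interval $I$ of generation $j\ge2$ is *available* to $\theta\in E$ if its parent contains $t(\theta)$ and some $\theta'\in E$, starting in the same cube as $\theta$, has $t(\theta')\in I$. Let $E_I$ be the set of routes to which $I$ is available. Let $c_j(\theta)\ge1$ be the number of intervals of generation $j$ available to $\theta$, and put $K_j:=k^j\max_I\mu(E_I)$, the maximum being over generation $j$. Then $\int c_j\,d\mu\le K_j$.

Group the routes according to their starting cube and their interval of generation $J$. Each class has measure at most $k^{-J}K_J$, and $(c_2\cdots c_J)^{-1}$ is constant on it. For a given cube and a given interval of generation $1$, these constants add up to one over the nonempty classes: they are the probabilities obtained by descending at each step to a uniformly chosen occupied child. Therefore

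$$\int(c_2\cdots c_J)^{-1}d\mu\le Ck^{n+1}k^{-J}K_J=CK_J/k .$$

Hölder's inequality with $J$ factors gives $1\le(CK_J/k)K_2\cdots K_J$. So there is an interval $I$ of length $\varepsilon\in[k^{-J},k^{-2}]$ with

$$\eta(E_I)\ge c\,\varepsilon k^{1/J},$$

where $c>0$ does not depend on $k$.

*Step 4. The competitor.* Let $p_*$ be the point $p$ of some route of $E$ with $t\in I$. Put $h:=A\varepsilon$, with $A$ to be fixed independently of $k$, and

$$\Sigma':=\Sigma\cup[p_*,p_*+he],\qquad s:=L/(L+h).$$

The network $s\Sigma'$ is admissible. Let $\theta\in E_I$, let $\theta'$ be as in the definition of availability, and put $\tilde x:=x/s$. For large $k$ we have $|\tilde x-x|\le1/k$, because $\varepsilon\le k^{-2}$. Thus $|\tilde x-x'|\le C/k$, $|p-p'|\le Ck\varepsilon$ and $|p'-p_*|\le C\varepsilon$. By (8),

$$|\tilde x-p_*|+g(p_*)\le|\tilde x-p|+g(p)+C_0\varepsilon,$$

with $C_0$ independent of $A$ and $k$. The choice of $e$ gives

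$$|\tilde x-p_*-he|+\beta h\le|\tilde x-p_*|-\tfrac{1-\beta}2h .$$

Take $A:=2(C_0+1)/(1-\beta)$. Then the path from $\tilde x$ to $z$ through the new segment has weighted length smaller by at least $\varepsilon$ than the path through $p$. After dilation by $s$, we use this improvement for the routes of $E_I$, and otherwise keep the paths that define $G(s)$. By (5) and (7),

$$0\le F(s\Sigma')-F(\Sigma)\le G(s)-s\varepsilon\,\eta(E_I)\le\varepsilon^2\big(C\log k-csk^{1/J}\big).$$

This is false for large $k$. $\square$

## 5. Basic properties of optimal networks

From now on (2) and (3) are treated together. Let $w_\theta$ equal $\beta(\theta)$ on $\Sigma$ and $1$ elsewhere. Define a finite, compactly supported measure $V$ on $\mathbb R^n\times(S^{n-1}/\pm)$ by

$$\int u\,dV:=\lambda\int_\Sigma u(x,\tau)\,d\mathcal H^1+\int\Big(\int_\theta w_\theta\,u(x,\tau)\,ds\Big)d\eta(\theta),\tag{9}$$

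where $\tau$ is the tangent to $\Sigma$ or to $\theta$, respectively. Thus $V$ is a one-dimensional varifold. Its projection on $\mathbb R^n$ is denoted by $\|V\|$.

By the area formula, the *overlap*

$$O(\Phi):=\int_\Sigma|D\Phi\,\tau|\,d\mathcal H^1-\mathcal H^1(\Phi(\Sigma))$$

of a Lipschitz map is at least the length of the set of points with two or more preimages in $\Sigma$.

**Lemma 5.1.** *Let $r_k\to0^+$, and let $\Phi_k$ be Lipschitz maps, each of class $C^1$ outside a closed $\|V\|$-null set. Suppose that $\Phi_k\to\mathrm{id}$ uniformly, that $\int\big||D\Phi_k\tau|-1\big|\,dV\to0$, and that $\Delta_k:=\mathcal H^1(\Phi_k(\Sigma))-L=O(r_k)$. Then*

$$\lambda\,O(\Phi_k)\le\int(|D\Phi_k\tau|-1)\,dV+\int|\Phi_k-\mathrm{id}|\,d\varphi+o(r_k).\tag{10}$$

PROOF: The distance $|x-\Phi_k(p)|$ is at most $|x-\Phi_k(x)|$ plus the length of the image of $[x,p]$, and likewise at the other end. Hence

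$$G(1,\Phi_k)+\lambda\Delta_k+\lambda\,O(\Phi_k)\le\int(|D\Phi_k\tau|-1)\,dV+\int|\Phi_k-\mathrm{id}|\,d\varphi .$$

It remains to show that $G(1,\Phi_k)+\lambda\Delta_k\ge-o(r_k)$. For problem (2) this follows from (6), with no error term. For problem (3) take $s_k:=L/(L+\Delta_k)$. Then $G(s_k,\Phi_k)\ge0$ by (6), while dominated convergence gives

$$G(s_k,\Phi_k)-G(1,\Phi_k)=(s_k-1)(G'(1)+o(1))=\lambda\Delta_k+o(r_k).\qquad\square$$

Apply the lemma to $\mathrm{id}\pm r_kX$ with $X\in C^1_c$. It gives $|\int\tau\cdot DX\,\tau\,dV|\le\int|X|\,d\varphi$. So there is a Borel field $H$ with $|H|\le1$ such that

$$\int\tau\cdot DX\,\tau\,dV=\int X\cdot H\,d\varphi\qquad\text{for all }X\in C^1(\mathbb R^n;\mathbb R^n).\tag{11}$$

The choice $X=(x-v)/\sqrt{r^2+|x-v|^2}$ yields a form of the monotonicity inequality (compare [2]):

$$\int\frac{r^2+|(x-v)\wedge\tau|^2}{(r^2+|x-v|^2)^{3/2}}\,dV\le2M\qquad(v\in\mathbb R^n,\ r>0).\tag{12}$$

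In particular $\lambda\mathcal H^1(\Sigma\cap\bar B_r(v))\le\|V\|(\bar B_r(v))\le6Mr$, so $\Sigma$ is Ahlfors regular.

The next estimate is the main tool. Put $\chi(z):=(1+|z|^2)^{-2}$.

**Proposition 5.1.** *For every $\varepsilon>0$,*

$$\frac1{\varepsilon^2}\iint\chi\Big(\frac{x-x'}\varepsilon\Big)|\tau\wedge\tau'|^2\,dV(x,\tau)\,dV(x',\tau')\le4M^2.\tag{13}$$

PROOF: Serre's inequality [17, Theorem 2.3], applied on large discs, shows that a smooth, rapidly decreasing field $A$ of symmetric nonnegative $2\times2$ matrices on $\mathbb R^2$ satisfies

$$\int\det A\le\frac1{4\pi}\Big(\int|\operatorname{div}A|\Big)^2.\tag{14}$$

Let $P:\mathbb R^n\to\mathbb R^2$ be linear, let $\kappa(\xi):=(\pi\varepsilon^2)^{-1}e^{-|\xi|^2/\varepsilon^2}$, and put

$$A(\xi):=\int\kappa(\xi-Px)\,P\tau\otimes P\tau\,dV .$$

By (11), $\operatorname{div}A(\xi)=-\int\kappa(\xi-Px)\,PH\,d\varphi$. Also

$$\det A(\xi)=\frac12\iint\kappa(\xi-Px)\,\kappa(\xi-Px')\det(P\tau,P\tau')^2\,dV\,dV .$$

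Integrate in $\xi$ and write $z:=(x-x')/\varepsilon$. Then (14) becomes

$$\frac1{\varepsilon^2}\iint e^{-|Pz|^2/2}\det(P\tau,P\tau')^2\,dV\,dV\le\Big(\int|PH|\,d\varphi\Big)^2\le2M\int|PH|^2d\varphi .$$

Now let the entries of $P$ be independent standard Gaussians. The expectation of the right side is at most $8M^2$. On the left, multiplying the law of $P$ by $e^{-|Pz|^2/2}$ gives $(1+|z|^2)^{-1}$ times the law of two independent centred Gaussian rows with covariance $S:=(I+z\otimes z)^{-1}$. Hence

$$\mathbb E\Big[e^{-|Pz|^2/2}\det(P\tau,P\tau')^2\Big]=\frac{2\,|S^{1/2}\tau\wedge S^{1/2}\tau'|^2}{1+|z|^2}\ge2\chi(z)|\tau\wedge\tau'|^2,$$

because the eigenvalues of $S$ are $(1+|z|^2)^{-1},1,\dots,1$. $\square$

## 6. Branching points

**Theorem 6.1.** *Let $\Sigma$ solve (2), or solve (3) under (H). Then $\Sigma$ is a finite graph, and*

$$\sum_{v\text{ branching}}(\operatorname{ord}_v\Sigma-2)\le5\Big(\frac M\lambda\Big)^2,\qquad N_1+2b_1\le2+5\Big(\frac M\lambda\Big)^2 .$$

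The proof needs three lemmas. In the first two, $\Gamma_1,\dots,\Gamma_l$ are arcs of $\Sigma$ which start at a point $v$ and are otherwise disjoint. We use coordinates centred at $v$ and write $\omega=x/|x|$. Let $V_r$ be $1/r$ times the image of $V$ under $(x,\tau)\mapsto(x/r,\tau)$.

**Lemma 6.1.** *Every sequence $r_k\to0^+$ has a subsequence with the following properties.*

(i) *$V_{r_k}$ converges locally weakly to $\int_{S^{n-1}}\int_0^\infty\delta_{(r\omega,\pm\omega)}\,dr\,d\nu(\omega)$, for a measure $\nu$ of mass at most $2M$.*

(ii) *There are $\delta_k\to0$, unit vectors $e_i$, and subarcs $\Gamma_i^k\subset\Gamma_i\setminus\{v\}$ joining the spheres of radii $\delta_kr_k$ and $r_k/\delta_k$, with $r_k/\delta_k\to0$, on which $\omega\to e_i$ uniformly and*

$$\int_{\Gamma_i^k}\frac{|\omega\wedge\tau|}{|x|}\,d\mathcal H^1\to0.\tag{15}$$

(iii) *$T_i:=\nu(\{e_i\})\ge\lambda$.*

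PROOF: Letting $r\to0$ in (12) gives $\int|\omega\wedge\tau|^2|x|^{-1}dV\le2M$. The part of this integral over $B_\rho$ therefore tends to zero with $\rho$.

The bound $\|V\|(B_r)\le6Mr$ provides a subsequential limit $V_0$ with no mass at the origin. By the preceding remark, $\tau=\pm\omega$ holds $V_0$-a.e. Since $\varphi(B_\rho\setminus\{0\})\to0$, formula (11) gives $\int\tau\cdot DX\,\tau\,dV_0=0$ for $X$ compactly supported away from the origin. For $X=\zeta(|x|)u(\omega)\omega$ this reads $\int\zeta'(|x|)u(\omega)\,d\|V_0\|=0$. Hence $\|V_0\|=dr\otimes\nu$ in polar coordinates. The mass bound follows from (12), because $\int_0^\infty(1+r^2)^{-3/2}dr=1$.

For fixed $\delta\in(0,1)$ and large $k$, choose a subarc of $\Gamma_i$ which lies in the annulus $\delta r_k\le|x|\le r_k/\delta$ and crosses it. By the Cauchy–Schwarz inequality, the square of the integral in (15) is at most

$$\frac{6M}{\lambda^2\delta^2}\int_{\bar B_{r_k/\delta}}\frac{|\omega\wedge\tau|^2}{|x|}\,dV\to0 .$$

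So (15) holds if $\delta_k\to0$ slowly enough. That integral bounds the length of the radial projection of the subarc onto the sphere, and (ii) follows along a further subsequence. Finally, for large $k$ every closed conical neighbourhood of $e_i$ has $V_{r_k}$-mass at least $\lambda$ in $\{1\le|x|\le2\}$. This gives (iii). $\square$

We call these limit objects a *blow-up*. Merging the initial parts of two arcs saves length, and this restricts the possible blow-ups.

**Lemma 6.2.** *In every blow-up and for $i\neq j$, one has $e_i\ne e_j$ and*

$$|T_ie_i+T_je_j|\le T_i+T_j-\lambda.\tag{16}$$

PROOF: Fix a unit vector $e$, a number $R>2$, and a smooth function $\psi:S^{n-1}\to[0,1]$ equal to $1$ near $e_i$ and near $e_j$. Let $\zeta(r)$ equal $r$ on $[0,1]$, $(R-r)/(R-1)$ on $[1,R]$, and $0$ afterwards. Put

$$\Phi(x):=x+\psi(\omega)\zeta(|x|)(e-\omega),\qquad\Phi_k(x):=r_k\Phi(x/r_k).$$

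Changing $r_k$ by factors tending to one, we may assume that $\|V\|$ does not charge the spheres of radii $r_k$ and $Rr_k$. The maps $\Phi_k$ are uniformly Lipschitz and equal the identity outside $B_{Rr_k}$, so Lemma 5.1 applies. We examine the terms of (10).

For large $k$, the images of $\Gamma_i^k$ and $\Gamma_j^k$ both contain the segment $[\delta_kr_ke,r_ke]$. Hence $O(\Phi_k)\ge(1-o(1))r_k$. Since $\Phi_k$ fixes the origin,

$$\int|\Phi_k-\mathrm{id}|\,d\varphi\le2r_k\,\varphi(B_{Rr_k}\setminus\{0\})=o(r_k).$$

The map $\Phi$ sends $[0,R\omega]$ to a segment of length at most $1$, followed by a segment of length

$$|(R-1)\omega-\psi(\omega)(e-\omega)|\le R-1+\psi(\omega)(1-e\cdot\omega)+\frac2{R-1}.$$

The function $|D\Phi\,\tau|-1$ is bounded, compactly supported and continuous outside a $V_0$-null set. Dividing (10) by $r_k$ and passing to the limit, we get

$$\lambda\le\int\psi(\omega)(1-e\cdot\omega)\,d\nu+\frac{4M}{R-1}.$$

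Let $R\to\infty$ and let $\psi$ decrease to the indicator function of $\{e_i,e_j\}$. If $e_i=e_j$, the choice $e=e_i$ gives $\lambda\le0$, which is false. Otherwise $\lambda\le T_i+T_j-e\cdot(T_ie_i+T_je_j)$ for every $e$, which is (16). $\square$

Let $\vartheta$ be the angle between $e_i$ and $e_j$. Squaring (16) gives

$$2T_iT_j(1-\cos\vartheta)\ge\lambda(2T_i+2T_j-\lambda)\ge3\lambda^2.\tag{17}$$

Call the pair $\{i,j\}$ *narrow* if $\vartheta\le2\pi/3$.

**Lemma 6.3.** *Take finitely many distinct points of $\Sigma$, a family of arcs as above at each of them, and blow-ups along a common sequence $r_k$. The total number of narrow pairs is at most $5(M/\lambda)^2$.*

PROOF: In (13) take $\varepsilon=r_k$, and restrict the integral to the sets $B_{Rr_k}(v)\times B_{Rr_k}(v)$, which are disjoint for large $k$. Let $k\to\infty$ and then $R\to\infty$. The integrals $\iint\chi(x-x')|\tau\wedge\tau'|^2\,dV_0\,dV_0$ of the blow-ups therefore add up to at most $4M^2$.

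The two rays of a narrow pair contribute

$$2T_iT_j\sin^2\vartheta\int_0^\infty\!\!\int_0^\infty\chi(se_i-te_j)\,ds\,dt=T_iT_j(\pi-\vartheta)\sin\vartheta .$$

Here we used that $(s,t)\mapsto se_i-te_j$ has Jacobian $\sin\vartheta$ and covers a sector of opening $\pi-\vartheta$. By (17) and $1+\cos\vartheta\ge1/2$,

$$(T_iT_j\sin\vartheta)^2=T_iT_j(1+\cos\vartheta)\cdot T_iT_j(1-\cos\vartheta)\ge\tfrac34\lambda^4 .$$

So each narrow pair contributes at least $\pi\lambda^2/(2\sqrt3)$. The claim follows because $8\sqrt3/\pi<5$. $\square$

PROOF OF THEOREM 6.1: Among any three unit vectors, two make an angle of at most $2\pi/3$. Removing one vector of such a pair and repeating, we see that $l\ge3$ arcs give at least $l-2$ narrow pairs. By Proposition 2.1 and Lemma 6.3,

$$\sum_v(l_v-2)\le5(M/\lambda)^2$$

for any finite set of branching points $v$ and any integers $3\le l_v\le\operatorname{ord}_v\Sigma$. Thus all orders are finite and the first estimate holds. Proposition 2.2 and formula (4) complete the proof. $\square$

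The following examples, with $f(b)=\beta b$ and $0<\beta<1$, show that (H) cannot simply be omitted and that loops do occur.

**Example 6.1.** Let $\Sigma\subset\mathbb R^2$ be the union of the segments $S_0=[0,1]\times\{0\}$ and $S_j=\{1/j\}\times[0,2^{-j}]$, $j\ge1$. Let $\gamma$ send mass $2^{-j}$ from one end of $S_j$ to the other. Every passenger pays the least possible amount $\beta|x-y|$. So $\Sigma$ solves (3) for $F=I_\gamma$ and $\alpha=2$, although it has infinitely many branching points.

**Example 6.2.** Let $\gamma$ send a unit mass along each side of an equilateral triangle of side one, and let $\Sigma$ solve (2) for $F=I_\gamma$ and $3\lambda<1-\beta$. Comparison with the boundary of the triangle gives $I_\gamma(\Sigma)\le3\beta+3\lambda$, so all three passengers are users. Their routes lie in $\Sigma$, since adding a route to $\Sigma$ would gain $1-\beta-\lambda$ per unit of new length. In a tree the three routes would have a common point, and hence total length at least $2\sqrt3$. Thus $\Sigma$ contains a loop if also $3\lambda<(2\sqrt3-3)\beta$.

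## 7. Curvature and regularity

**Theorem 7.1.** *Let $\Sigma$ solve (2), or solve (3) under (H). The sum of the total curvatures of its edges is at most $400(M/\lambda)^2$. In particular, the unit tangent of each edge has one-sided limits at every point, including its ends. Any two branches leaving a point make an angle $\vartheta$ with $\sin^2(\vartheta/2)\ge\lambda/(2M)$.*

One should not expect $C^1$ edges, since corners occur already for the average distance functional [19].

PROOF: *Step 1. The tangent line has bounded variation.* We use the nuclear norm on matrices. Thus $\|u\otimes u'\|=|u||u'|$ and $|\operatorname{tr}A|\le\|A\|$, and for unit vectors $\|u\otimes u-u'\otimes u'\|=2|u\wedge u'|$.

Let $\varepsilon<\frac12\operatorname{diam}\Sigma$. In the integrals below, $\chi$ and $\nabla\chi$ are evaluated at $(y-x)/\varepsilon$; note that $|\nabla\chi|\le2\chi$. Define the smooth functions

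$$N(x):=\frac1\varepsilon\int\chi\,\tau\otimes\tau\,dV(y,\tau),\qquad t:=\operatorname{tr}N,\qquad\Psi:=N/t .$$

On $\Sigma$ we have $t\ge\lambda/4$, because $\mathcal H^1(\Sigma\cap B_\varepsilon(x))\ge\varepsilon$. At a point $x\in\Sigma$ with tangent $e$, let $\Pi:=I-e\otimes e$ and

$$Q(x):=\frac1{\varepsilon^2}\int\chi\,|\Pi\tau|^2\,dV,\qquad h(x):=\frac1\varepsilon\int\chi\,d\varphi(y).$$

Clearly $\varepsilon Q\le t$. By (13) and (12), respectively,

$$\int_\Sigma Q\,d\mathcal H^1\le\frac{4M^2}\lambda,\qquad\int_\Sigma h\,d\mathcal H^1\le\frac{4M^2}\lambda.\tag{18}$$

A prime will denote the derivative in the direction $e$. Then $N'=-\varepsilon^{-2}\int(\nabla\chi\cdot e)\,\tau\otimes\tau\,dV$, so $\|\Pi N'\Pi\|\le2Q$. Writing $(\tau\cdot e)e=\tau-\Pi\tau$, we also get

$$N'e=-\frac1{\varepsilon^2}\int(\nabla\chi\cdot\tau)\,\tau\,dV+\frac1{\varepsilon^2}\int(\nabla\chi\cdot\Pi\tau)\,\tau\,dV .$$

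By (11), the first term has norm at most $h$. Hence $|\Pi N'e|\le h+2Q$ and, by the Cauchy–Schwarz inequality, $|e\cdot N'e|\le h+2\sqrt{Qt/\varepsilon}$. It follows that

$$\|\Pi N'\|\le h+4Q,\qquad|t'|\le h+4\sqrt{Qt/\varepsilon}.$$

The Cauchy–Schwarz inequality also gives $\|\Pi N\|\le\sqrt{\varepsilon Qt}\le t$. Therefore

$$\|\Pi\Psi'\|\le\frac{\|\Pi N'\|}t+\frac{\|\Pi N\|\,|t'|}{t^2}\le\frac{2h+8Q}t .$$

The matrix $\Psi'$ is symmetric and has trace zero, so $e\cdot\Psi'e=-\operatorname{tr}(\Pi\Psi')$ and $\|\Psi'\|\le3\|\Pi\Psi'\|$. With (18) this yields

$$\int_\Sigma\|\Psi'\|\,d\mathcal H^1\le480(M/\lambda)^2 .$$

Moreover $\|\Psi-e\otimes e\|\le2\sqrt{\varepsilon Q/t}$, which tends to zero in $L^2(\Sigma)$ as $\varepsilon\to0$. By lower semicontinuity, the variations of $\sigma'\otimes\sigma'$ along the edges $\sigma$ add up to at most $480(M/\lambda)^2$.

*Step 2. Orientation.* Call an interior point of an edge a *fold* if the two arcs leaving it form a narrow pair in every blow-up. By Lemma 6.3 there are at most $5(M/\lambda)^2$ folds.

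By Step 1, $\sigma'\otimes\sigma'$ has one-sided limits everywhere. Let $e\otimes e$ be such a limit at $s_0$. Choose a one-sided open neighbourhood of $s_0$ which contains no fold, and on which $\sigma'$ is within angle $\pi/6$ of $\pm e$.

Suppose that $e\cdot\sigma$ has a local maximum in this neighbourhood, and take any blow-up of two short arcs leaving that point. By (15), both limit directions are within $\pi/6$ of $\pm e$. Both have nonpositive product with $e$, so both are within $\pi/6$ of $-e$. The point would then be a fold, which is excluded. The same applies to local minima.

Thus $e\cdot\sigma$ is monotone on the neighbourhood, and $\sigma'$ itself has a one-sided limit at $s_0$. Consequently the blow-up directions at any point are the one-sided tangents there.

*Step 3. Conclusion.* Away from the folds, the jumps of $\sigma'$ are smaller than $\pi/3$. So for a fine partition of a compact interval without folds, consecutive values of $\sigma'$ make angles smaller than $\pi/2$. Each such angle is at most $\pi/4$ times the norm of the corresponding increment of $\sigma'\otimes\sigma'$. Each fold adds at most $\pi$. The total curvature is therefore at most $(120\pi+5\pi)(M/\lambda)^2\le400(M/\lambda)^2$.

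The angle bound follows from (17), since $4T_iT_j\le(T_i+T_j)^2$ and $T_i+T_j\le2M$. $\square$

## 8. Absence of loops and triple points

With interchangeable workplaces and a linear fare, opposite flows cancel. In the plane this restores the topological description of [8].

**Theorem 8.1.** *Let $F=MK$ and $f(b)=\beta b$ with $0<\beta<1$. Let $\Sigma$ solve (2), or solve (3) under (H). Then $\Sigma$ is a finite tree, and $\operatorname{ord}_v\Sigma\le n+1$ whenever $\varphi(\{v\})=0$. In particular, for $n=2$ and nonatomic data all branching points are triple.*

For degree bounds in the related Gilbert problem with finitely many terminals, see [9, 22].

In this section $d_\Sigma$ is the length metric with weight $w_\Sigma$, equal to $\beta$ on $\Sigma$ and to $1$ elsewhere. The routes are geodesic arcs. We identify an oriented curve with the vector measure $\tau\,ds$ carried by it, and let $Z$ be the $\eta$-integral of the cores. On each oriented edge $Z=m\,\tau\,\mathcal H^1$, with a signed traffic $|m|\le M$.

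**Lemma 8.1.** *Let $\Sigma_k$ be networks and $Z_k$ finite vector measures with $\operatorname{div}Z_k=\operatorname{div}Z$. Suppose that*

$$\mathcal H^1(\Sigma_k)\le L+\Delta_k,\qquad\int w_{\Sigma_k}\,d|Z_k|\le\int w_\Sigma\,d|Z|+D_k,$$

*where $\Delta_k,D_k=O(r_k)$ and $r_k\to0^+$. Then $D_k+\lambda\Delta_k\ge-o(r_k)$.*

PROOF: We use Smirnov's theorem [20, Theorem C]. If $Y$ is a finite vector measure whose divergence is a finite measure, then there is a measure on arcs which joins the positive part of $\operatorname{div}Y$ to its negative part, and whose superposed length measure is at most $|Y|$. On any network $\Sigma'$, the corresponding transport costs at most $\int w_{\Sigma'}\,d|Y|$.

Let $s_k=1$ for problem (2) and $s_k=L/(L+\Delta_k)$ for problem (3). Take for $Y$ the image of the flow $Z_k$ under dilation by $s_k$, plus the $\eta$-integral of the segments $[x,s_kp]$ and $[s_kq,y]$. This flow transports the users. Since $\int w_\Sigma\,d|Z|\le\int W_{\mathrm{id}}\,d\eta$, we obtain

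$$MK(s_k\Sigma_k)-MK(\Sigma)\le G(s_k)+s_kD_k .$$

The claim follows from minimality, as in Lemma 5.1. $\square$

PROOF OF THEOREM 8.1: *Step 1. There are no loops.* Let $C\subset\Sigma$ be an oriented simple closed curve, and let $\bar m$ be the smallest median of $m$ on $C$. Subtracting from $Z$ the circulation $\bar m$ along $C$ preserves the divergence and does not increase $\int w_\Sigma\,d|Z|$.

Since $\bar m$ lies in the essential range of $m$, there is a Lebesgue point of $m$ on $C$, interior to an edge, at which $|m-\bar m|<\lambda$. Remove an open arc of length $r_k$ centred there. The remaining set is a network, with $\Delta_k=-r_k$ and $D_k\le(1-\beta)\lambda r_k+o(r_k)$. This contradicts Lemma 8.1.

*Step 2. Routes near a vertex.* Let $v$ be a branching point of order $l$ with $\varphi(\{v\})=0$, and use coordinates centred at $v$. Parametrize its edges $\sigma_i$ by arclength from $v$. By Theorem 7.1, $\sigma_i'(s)\to e_i$ as $s\to0$, with distinct $e_i$.

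For small $s$, the edge $\sigma_i$ is the only geodesic from $v$ to $\sigma_i(s)$. To see this, let $S$ be the local inverse of $s\mapsto e_i\cdot\sigma_i(s)$, extended by zero to negative arguments. Near $v$ the function $\beta S(e_i\cdot x)$ has slope exactly $\beta$ along $\sigma_i$, less than $\beta$ along the other edges, and less than $1$ in all directions. Every other path from $v$ to $\sigma_i(s)$ thus costs more than $\beta s$.

It follows that, close to $v$, each half of a route through $v$ either follows an edge or is a segment meeting $\Sigma$ only at $v$. Let $m_i$ be the mass leaving $v$ along $\sigma_i$ minus the mass arriving along it. Let $\pi_{\rm in}$ and $\pi_{\rm out}$ be the distributions of the directions, seen from $v$, of the arriving and the leaving segments. The mass of the routes which meet $B_r$ but miss $v$ tends to zero with $r$. Hence the traffic at $\sigma_i(s)$ tends to $m_i$ as $s\to0$.

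Almost no route starts or ends at $v$, so $\sum m_i$ is the mass of $\pi_{\rm in}$ minus the mass of $\pi_{\rm out}$. Exchanging $\varphi^+$ and $\varphi^-$ if necessary, we assume $\sum m_i\ge0$.

A Kantorovich potential for $d_\Sigma$ decreases at unit rate along almost every route. Therefore any arriving half followed by any leaving half is a geodesic. This has three consequences.

* No edge carries traffic in both directions at $v$.
* If $\pi_{\rm out}\ne0$, then $\pi_{\rm in}$ and $\pi_{\rm out}$ are Dirac masses in opposite directions.
* If $m_i>0$, then $-\omega\cdot e_i\ge\beta$ for $\pi_{\rm in}$-a.e. $\omega$. Indeed $r+\beta s\le|r\omega-\sigma_i(s)|$ for small $r,s$, and we let $s\to0$.

*Step 3. Two inequalities.* Put $\mu_i:=\beta m_i/\lambda$ and $\xi_i:=(1+|\mu_i|)e_i$. Test (11) with a constant vector times a cutoff function at scale $r$ around $v$, and let $r\to0$. Dominated convergence applies, because a geodesic has weighted length at most $2r$ in $B_r$. We obtain

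$$\lambda\sum_j\xi_j+\int\omega\,d\pi_{\rm in}+\int\omega\,d\pi_{\rm out}=0 .$$

By Step 2, this implies

$$e_i\cdot\sum_j\xi_j\ge\sum_j\mu_j\qquad\text{whenever }\mu_i>0.\tag{19}$$

Next fix $i\ne j$, a unit vector $e$ and $R>1$. Replace the arcs $\sigma_i((0,Rr_k))$ and $\sigma_j((0,Rr_k))$ by the three segments joining $r_ke$ to $v$, $\sigma_i(Rr_k)$ and $\sigma_j(Rr_k)$. Move the constant flows $m_i$ and $m_j$ from the old arcs to the corresponding broken lines. The flow left on the old arcs costs $o(r_k)$. Lemma 8.1 gives

$$1+|\mu_i+\mu_j|+|\xi_i|\big(|Re_i-e|-R\big)+|\xi_j|\big(|Re_j-e|-R\big)\ge0 .$$

Letting $R\to\infty$ and optimizing in $e$, we find $|\xi_i+\xi_j|\le1+|\mu_i+\mu_j|$. Equivalently,

$$\xi_i\cdot\xi_j-\mu_i\mu_j\le-\tfrac12-\big(|\mu_i|+|\mu_j|-|\mu_i+\mu_j|\big).\tag{20}$$

*Step 4. The order of $v$.* Put $\bar\mu:=\sum\mu_j\ge0$. We distinguish three cases.

If no $\mu_j$ is positive, then all vanish. By (20), $e_i\cdot e_j\le-1/2$ for $i\neq j$, and so $l\le3$.

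Suppose that at least two $\mu_j$ are positive. Let $\mu_1$ be the smallest positive one, and put $\mu_-:=\sum_{\mu_j<0}|\mu_j|$. By (19) and (20),

$$\bar\mu\le\sum_j(\xi_1\cdot\xi_j-\mu_1\mu_j)\le1+2\mu_1-\frac{l-1}2-2\min\{\mu_1,\mu_-\}.$$

Since $\bar\mu\ge\max\{0,2\mu_1-\mu_-\}$, this again forces $l\le3$.

Finally, suppose that only $\mu_1$ is positive. For $j\ne1$ we have $|\mu_j|\le\mu_1$, and (20) gives $e_1\cdot\xi_j\le-|\mu_j|$. Let $y_j$ be the component of $\xi_j$ orthogonal to $e_1$. For distinct $i,j\ne1$,

$$y_i\cdot y_j\le\xi_i\cdot\xi_j-\mu_i\mu_j<0 .$$

A space of dimension $n-1$ contains at most $n$ vectors with pairwise negative scalar products. Hence $l\le n+1$. $\square$
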